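# Generalizing a causal effect when data sets record different covariates: a complete identification criterion

Claude

*Autonomous unpublished manuscript*

## Abstract

Generalizing a randomized trial requires a second data set describing the target population, and the two rarely record the same variables. We determine exactly when a causal graph still identifies the target effect. We allow any number of studies, each with its own population, randomized variables and recorded variables, and we list the blocks of the graph that each study supplies. We prove that the effect has a do-calculus formula, or any smooth expression in the study distributions, if and only if these blocks tile the ancestors of the outcome. For two studies, and more generally when the missing covariate patterns are nested or disjoint, a tiling is necessary for identification by any means and can be found in polynomial time. This restriction is sharp. With three studies, some identified effects have no smooth expression, and deciding whether a formula exists is NP-complete. Finally, we consider a trial and a sample of baseline covariates. A covariate recorded in only one of the two never restores identification: either a G-formula on the common covariates is valid, or the same data can arise from risk differences arbitrarily close to $+1$ and to $-1$.

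## 1 Introduction

**Context.** The effect measured in a randomized controlled trial (RCT) need not be the effect in the population that will receive the treatment. The usual remedy is to adjust for covariates, using a sample from that population. Colnet et al. (2022) study a frequent obstacle: a needed covariate may be absent from the trial, from the target sample, or from both. For Gaussian covariates and a linear conditional average treatment effect (CATE), they compute the bias incurred by keeping only the common covariates. They also show that linear imputation leaves this bias unchanged.

Their sensitivity analysis begins once identification has failed. However, the failure of one adjustment formula does not prove that the effect is unidentified. Each data set contains information that the other lacks, and a more elaborate combination might recover the effect. We ask when such a combination exists, without any parametric assumption.

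**Prior work.** Sensitivity analyses for missing effect modifiers include Nguyen et al. (2017), Colnet et al. (2022) and Asiaee et al. (2026). Egami and Hartman (2021) select adjustment sets under constraints on what the target sample can record. These works do not characterize identification by arbitrary methods.

Such characterizations, called completeness theorems, are available when all studies record the same variables. They cover one observational study (Tian and Pearl, 2002; Huang and Valtorta, 2006; Shpitser and Pearl, 2006a,b), transport between populations (Bareinboim and Pearl, 2013), and arbitrary collections of experiments (Lee et al., 2019, 2020). Kivva et al. (2022, 2023) showed that positivity needs care in these proofs and gave positive counterexamples. Beyond this case, Correa and Bareinboim (2019) transport conditional distributions when the source records everything and the target records a subset. Lee and Shpitser (2020) obtain completeness when the recorded sets are ancestral.

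For arbitrary recorded sets, the closest work is Lee and Bareinboim (2020). They assemble an effect from factors identified in separate studies, through an exact cover problem. The idea of a tiling is theirs, and they prove that their criterion is sufficient. Tikka et al. (2021) instead search directly through do-calculus derivations. To our knowledge, no necessary and sufficient criterion was known for arbitrary recorded sets, even with two studies.

**Contributions.** Section 2 sets up the problem. Section 3 proves that a tiling is necessary and sufficient for smooth identification, whatever the missing covariate patterns (Theorem 1). When the patterns are nested or disjoint, it is necessary and sufficient for identification itself (Theorem 2). This settles the case of two data sets. Theorem 3 shows that the condition on the patterns cannot be weakened. Section 4 returns to a trial and a baseline sample, and gives a nonparametric counterpart of the imputation result of Colnet et al. (2022).

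All the necessity proofs use one explicit family of positive models, in which the data depend on certain products of parameters and the effect depends on the product of all of them.

## 2 Problem setting: combining studies that record different variables

### 2.1 Notations

Let $G$ be a directed acyclic graph. Its vertex set $V$ contains all relevant variables, including those that no study records. Each variable takes finitely many values. In the target population, the joint distribution is $\prod_{v\in V}f_v(x_v\mid x_{\mathrm{pa}(v)})$. We call $f_v$ the *mechanism* of $v$.

Fix a set of treatments $A$, possibly empty, and a nonempty set of outcomes $Y$ disjoint from $A$. Let $D$ consist of $Y$ and of the vertices having a directed path to $Y$ that contains no vertex of $A$. The effect of interest is the table

$$
q(y\mid a)=P(y\mid \mathrm{do}(a))=\sum_{x_{D\setminus Y}}\ \prod_{v\in D}f_v(x_v\mid x_{\mathrm{pa}(v)}). \tag{1}
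$$

Studies are indexed by a finite nonempty set $I$. Study $i$ is described by three known sets:

- $R_i\subseteq V$, the variables it records;
- $E_i\subseteq R_i$, the variables it randomizes;
- $\Delta_i\subseteq V$, the variables whose mechanisms may differ from those of the target.

The sets $\Delta_i$ encode a selection diagram (Bareinboim and Pearl, 2013). An observational sample of the target has $E_i=\Delta_i=\emptyset$. The *pattern* of a variable is the set of studies recording it, $\pi(v)=\{i:v\in R_i\}$.

### 2.2 Causal assumptions

**Assumption 1 (Shared mechanisms).** The joint distribution in study $i$ is $\prod_v f_v^i$. Here $f_v^i$ is uniform if $v\in E_i$, is an arbitrary mechanism with the same parents if $v\in\Delta_i\setminus E_i$, and equals $f_v$ otherwise.

**Assumption 2 (Positivity).** All mechanisms are strictly positive.

A *model* is a choice of finite state spaces and of mechanisms satisfying these assumptions. The *data* are the marginal distributions $P_i$ of $X_{R_i}$ in the studies $i\in I$. Uniform randomization is only a convention: it amounts to knowing the distribution under every value of the randomized variables.

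### 2.3 Identification strategies

**Definition 1.** The effect $q$ is

- *identified* if any two models with the same state spaces and the same data have the same $q$;
- *smoothly identified* if, for each choice of state spaces, $q=\Phi((P_i)_{i\in I})$ in every model, for a $C^\infty$ map $\Phi$ defined on tuples of tables with positive entries;
- *given by a formula* if $\Phi$ can be built from the table entries by sums, products and quotients.

Each property implies the one above it. The G-formula and inverse probability weighting are formulas in this sense. So is the result of any derivation by do-calculus, marginalization, conditioning and multiplication. Under smooth identification, the plug-in estimator is root-$n$ consistent by the delta method. Without identification, no estimator is consistent in all models.

## 3 Identification under each missing covariate pattern

### 3.1 Situation of interest: what one study supplies

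For $R\subseteq V$, call an edge $u\to v$ *$R$-hidden* if its tail $u$ is not in $R$. A set is *$R$-connected* if it is connected by the $R$-hidden edges inside it, ignoring their directions. The *$R$-blocks* of a set $N$ are its maximal $R$-connected subsets. They partition $N$, and enlarging $R$ refines the partition. Blocks play the role of the c-components of Tian and Pearl (2002), with the unrecorded variables kept in the graph.

The next procedure follows Tian's identification algorithm. Its output corresponds to the hedge hull of Akbari et al. (2022).

> **Procedure 1: Hull of a block**
>
> *Input:* a study $i$ and an $R_i$-block $B$ of $D$ disjoint from $E_i$.
>
> Start from $N=V\setminus E_i$ and repeat until $N$ is stable:
>
> 1. Keep only $B$ and the vertices with a directed path to $B$ inside $N$.
> 2. Keep only the $R_i$-block of $N$ containing $B$.
>
> *Return* $F_i(B)=N$.

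**Definition 2 (Supplied blocks and tilings).** Study $i$ *supplies* an $R_i$-block $B$ of $D$ if

- (S1) $B\cap(\Delta_i\cup E_i)=\emptyset$;
- (S2) $B\cap Y\subseteq R_i$;
- (S3) $F_i(B)=B$.

A *tiling* is a partition of $D$ into blocks, each supplied by some study.

In words, the block has the target's mechanisms, its outcomes are recorded, and its confounding with the rest of the graph can be removed.

### 3.2 Main results

#### 3.2.1 Arbitrary patterns

**Theorem 1.** *Under Assumptions 1 and 2, the following are equivalent:*

1. *$D$ has a tiling;*
2. *$q$ is given by a formula;*
3. *$q$ is smoothly identified.*

The proof is in Appendix C, and the formula is equation (3) of Appendix A. It uses only Tian's factorization and marginalization steps, which can be derived by do-calculus (Huang and Valtorta, 2006). Theorem 1 therefore describes exactly which effects do-calculus can obtain from studies recording arbitrary sets of variables.

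#### 3.2.2 Nested or disjoint patterns

Call a vertex of $D$ *inner* if it has a child in $D$.

**Assumption 3 (Hierarchical patterns).** The patterns of any two inner vertices are nested or disjoint.

This is a property of the study designs, which can be checked without data. It holds in each of the following situations:

- there are two studies;
- any number of studies use at most two lists of recorded variables;
- the lists are nested;
- the studies share a common core, and every other variable is recorded at most once.

Call *groups* the set $I$, the singletons $\{i\}$, and the nonempty patterns of inner vertices. Under Assumption 3 they form a tree under inclusion. A group $J$ with $|J|\ge2$ is partitioned by its *subgroups*, the maximal groups strictly contained in it. Write $R_J=\bigcap_{i\in J}R_i$.

> **Procedure 2: Identification under hierarchical patterns**
>
> 1. For $J=\{i\}$, an $R_i$-block of $D$ is *available at $J$* if study $i$ supplies it.
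> 2. For a larger group $J$, an $R_J$-block $B$ of $D$ is *available at $J$* if there is a subgroup $J'$ such that every $R_{J'}$-block inside $B$ is available at $J'$.
>
> *Accept* if every $R_I$-block of $D$ is available at $I$.

**Theorem 2.** *Under Assumptions 1, 2 and 3, the following are equivalent:*

1. *$q$ is identified;*
2. *$D$ has a tiling;*
3. *Procedure 2 accepts.*

*The procedure runs in time polynomial in $|V|$ and $|I|$.*

The proof is in Appendix C. When all $R_i$ coincide, it gives a short proof, with positive models, of completeness for the identification and transportability problems recalled in the introduction.

**What if the effect is conditional on covariates?** Let $Z$ be disjoint from $A\cup Y$. Define $D'$ as $D$ was defined, with $Y\cup Z$ in place of $Y$. Let $\tilde D$ be the union of the $Z$-blocks of $D'$ that meet $Y$, and put

$$
\tilde Y=Y\cup(Z\cap\tilde D),\qquad \tilde A=\mathrm{pa}(\tilde D)\setminus\tilde D .
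$$

**Corollary 1 (Conditional effects).** *Theorems 1 and 2 hold for $P(y\mid\mathrm{do}(a),z)$, with all graphical conditions computed for treatments $\tilde A$ and outcomes $\tilde Y$.*

This extends the reduction of Shpitser and Pearl (2006b). All corollaries are proved in Appendix E.

### 3.3 What changes with a third data set

Consider the chain $A\to W\to U\to Y$ and three observational samples of the target, recording $\{A,U\}$, $\{W,U\}$ and $\{W,Y\}$. They supply the blocks $\{W,U\}$, $\{U\}$ and $\{U,Y\}$, so there is no tiling.

Let $Q_1,Q_2,Q_3$ be the three transition matrices of the chain. The samples reveal $Q_1Q_2$, $Q_2$ and $Q_2Q_3$. With $Q_2^+$ the Moore–Penrose inverse,

$$
q=Q_1Q_2Q_3=(Q_1Q_2)\,Q_2^+\,(Q_2Q_3). \tag{2}
$$

Thus $q$ is identified, although by Theorem 1 it has no smooth expression. Matrix inversion is familiar from proxy methods (Kuroki and Pearl, 2014; Miao et al., 2018), but (2) needs no rank condition. The next result shows that any pair of crossing patterns can produce this situation.

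**Theorem 3.**

1. *Suppose that two variables have patterns that are neither nested nor disjoint, and add an outcome recorded by every study. There are a graph and sets $\Delta_i,E_i$ for which the target distribution of this outcome is identified but not smoothly identified.*
2. *Deciding whether $q$ is given by a formula is NP-complete, even with three studies.*

The proof is in Appendix D. Table 1 summarizes the results.

| Patterns | Smooth identification | Identification | Deciding whether a tiling exists |
|---|---|---|---|
| Nested or disjoint, including any two studies | Equivalent to a tiling | Equivalent to a tiling | Polynomial time |
| Unrestricted, three or more studies | Equivalent to a tiling | Possible without a tiling | NP-complete |

**Table 1: Results according to the missing covariate patterns.**

## 4 Application to a trial and an observational sample

### 4.1 Any two data sets

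**Corollary 2 (Two studies).** *Let $I=\{1,2\}$ and $C=R_1\cap R_2$. Then $q$ is identified if and only if each $C$-block of $D$ is either a union of blocks supplied by study 1, or a union of blocks supplied by study 2.*

The common variables cut the problem into pieces, and each piece must be handled by one study alone.

A partially observed variable can still be useful within a piece. Take the edges $A\to Z\to Y$ and $A\to Y$, a confounder $U$ of $A$ and $Z$, and a confounder $W$ of $A$ and $Y$. Study 1 is observational, has $\Delta_1=\{Z\}$, and records $W,A,Z,Y$. Study 2 samples the target and records $U,A,Z$. The $C$-blocks are $\{U,Z\}$ and $\{W,Y\}$, and

$$
q(y\mid a)=\sum_z\Big[\sum_uP_2(u)P_2(z\mid a,u)\Big]\Big[\sum_wP_1(w)P_1(y\mid a,z,w)\Big].
$$

Deleting either $U$ or $W$ from the data destroys identification, because $A$ then enters the hull of the corresponding block.

### 4.2 Partially observed baseline covariates

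We now take the data structure of Colnet et al. (2022). Baseline covariates $X$ follow a directed acyclic graph with positive mechanisms. The trial and the target may differ in the mechanisms of a set $\Delta$. The trial assigns a binary treatment by a coin flip and records $(X_R,A,Y)$. The observational sample records only $X_O$.

Let $M$ be the set of effect modifiers, recorded or not. We assume that, in both populations,

$$
\mathbb E[Y(1)-Y(0)\mid X]=\tau(X_M)
$$

for one unknown function $\tau(\cdot)$. The baseline response is unrestricted.

Add to the covariate graph a root $S$ with arrows into $\Delta$, and a sink $T$ with arrows from $M$. Let $C_0$ be the set of covariates in $R\cap O$ that are ancestors of $T$.

**Corollary 3 (The common covariates decide).**

1. *If $C_0$ d-separates $S$ from $T$, the target average treatment effect equals*
$$
\mathbb E_{\mathrm{target}}\Big[\mathbb E_{\mathrm{trial}}[Y\mid X_{C_0},A=1]-\mathbb E_{\mathrm{trial}}[Y\mid X_{C_0},A=0]\Big].
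$$
2. *Otherwise, for every $\eta>0$, there are two models with binary outcomes in which both data sets have the same distributions, while the target average treatment effects are above $1-\eta$ and below $-1+\eta$ respectively.*

The criterion depends on $R$ and $O$ only through $R\cap O$. For identification, a covariate missing from one data set therefore counts as missing from both.

**Comment on imputation.** In the second case no procedure is consistent in all models. This includes nonlinear imputation, multiple imputation, and imputation that uses the trial outcomes. Any guarantee for such a method must rest on an assumption beyond the graph, such as linearity, a rank condition, or a bound on a sensitivity parameter.

## Conclusion

We have characterized when studies recording different variables identify a target causal effect. Three conclusions follow.

1. For any collection of studies, tilings describe everything that do-calculus or any other smooth expression can achieve.
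2. For two studies, and for all hierarchical patterns, they describe everything that any method can achieve.
3. For a trial and a baseline sample, one d-separation check decides whether the G-formula suffices or further assumptions are unavoidable.

As in earlier completeness theorems, identification is required in all models, and the counterexamples may choose the state spaces. A particular distribution, or a restriction on the number of categories, can permit more. Populations differ here through their mechanisms; selection by conditioning on a common effect (Bareinboim et al., 2014) is a different model that we do not cover. Finally, for crossing patterns we characterize smooth identification only.

---

# Supplementary information

## A From a tiling to a formula

This direction follows Tian and Pearl (2002) and Lee and Bareinboim (2020). We prove it in our notation.

**Lemma 1.** *If $D$ has a tiling, then $q$ is given by a formula.*

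*Proof.* Fix a study $i$. For $N\subseteq V\setminus E_i$, put

$$
K^i_N=\sum_{x_{N\setminus R_i}}\prod_{v\in N}f^i_v .
$$

These functions are positive, and $K^i_{V\setminus E_i}=P_i(x_{R_i})/P_i(x_{E_i})$. We show that both steps of Procedure 1 preserve the property that $K^i_N$ has a formula in $P_i$.

*Step 1.* Let $N'\subseteq N$ contain all the parents in $N$ of its elements. Summing out $N\setminus N'$ in reverse topological order gives

$$
K^i_{N'}=\sum_{x_{(N\setminus N')\cap R_i}}K^i_N .
$$

*Step 2.* Let $N'$ be an $R_i$-block of $N$. Fix a topological order, and write $N_{\le v}$ and $N_{<v}$ for initial segments. Their kernels have formulas by Step 1. Among the mechanisms of $N$, an unrecorded variable of $N$ occurs only in those of its own block. Hence $K^i_L=K^i_{L\cap N'}K^i_{L\setminus N'}$ for every $L\subseteq N$, and by telescoping

$$
K^i_{N'}=\prod_{v\in N'}\frac{K^i_{N_{\le v}}}{K^i_{N_{<v}}}.
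$$

If study $i$ supplies $B$, then (S3) gives a formula for $K^i_B$. By (S1), this kernel involves only target mechanisms.

Now let $B_1,\dots,B_m$ be a tiling, with $B_j$ supplied by study $i_j$. A variable in $B_j\setminus R_{i_j}$ is not in $Y$, by (S2), and all its children in $D$ belong to $B_j$. Its summation in (1) can therefore be moved inside the factor of $B_j$. With $N^*=\bigcup_j(B_j\cap R_{i_j})$, we get

$$
q(y\mid a)=\sum_{x_{N^*\setminus Y}}\ \prod_{j=1}^mK^{i_j}_{B_j}. \tag{3}
$$

This is the required formula. ∎

## B A family of positive models

For $s\in\mathbb R^D$ and $L\subseteq D$, write $s^L=\prod_{v\in L}s_v$. Parity constructions go back to Shpitser and Pearl (2006a), and expansions around the uniform distribution are used by Evans (2018). The construction below controls all studies at once.

**Lemma 2.** *There are $s_0>0$ and models $\mathcal M_s$, $s\in(-s_0,s_0)^D$, on common state spaces, such that:*

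- *(a) each entry of $P_i$ is a polynomial in the products $s^B$, where $B$ ranges over the blocks supplied by study $i$;*
- *(b) $\ell(q)=s^D$ for a linear functional $\ell$ that does not depend on $s$.*

*Proof.* Call *obstruction* a pair $k=(i,B)$, where $B$ is an $R_i$-block of $D$ satisfying (S1) but not (S3). Write $B_k=B$ and $F_k=F_i(B)$. We use three facts.

- (F1) $F_k$ is $R_i$-connected and disjoint from $E_i$.
- (F2) Every vertex of $F_k\setminus B_k$ has a child in $F_k$.
- (F3) $F_k\not\subseteq D$.

The first two hold because Procedure 1 has stopped. The third holds because $F_k\supsetneq B_k$, while $B_k$ is a maximal $R_i$-connected subset of $D$.

**State spaces.** The value of each variable is a list of bits in $\{-1,+1\}$. The bits are organized in disjoint layers.

- The main layer has one bit for each edge with both ends in $D$, stored at the tail of the edge. It also has one bit $t_v$ stored at each $v\in Y$.
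- For each obstruction $k$, layer $k$ has one bit for each edge with both ends in $F_k$, again stored at the tail.

A vertex that stores no bit receives an unused one. Let $n_v$ be the number of bits stored at $v$.

For $v\in D$, let $\chi_v$ be the product of the main bits of the edges entering or leaving $v$, multiplied by $t_v$ if $v\in Y$. For $v\in F_k$, let $\chi^k_v$ be the product of the layer-$k$ bits of the edges entering or leaving $v$. These are functions of $x_v$ and $x_{\mathrm{pa}(v)}$.

For $L\subseteq D$, the product $\chi_L=\prod_{v\in L}\chi_v$ consists of the bits $t_v$ with $v\in L\cap Y$, and of the main bits of the edges with exactly one end in $L$. Likewise, for $H\subseteq F_k$, the product $\chi^k_H=\prod_{v\in H}\chi_v^k$ consists of the layer-$k$ bits of the edges with exactly one end in $H$.

**Mechanisms.** For each $k$, choose numbers $c^k_v\in[-1,1]$, $v\in B_k$, such that

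$$
\prod_{v\in B_k}c^k_v=-2^{-|F_k\setminus B_k|}. \tag{4}
$$

Define

$$
\varphi^k_v=\begin{cases}1+\tfrac12\chi^k_v,&v\in F_k\setminus B_k,\\1,&\text{otherwise,}\end{cases}
\qquad
h^k_v=\begin{cases}\chi^k_v+c^k_v,&v\in B_k,\\1,&\text{otherwise.}\end{cases}
$$

The target mechanisms are

$$
f_v=2^{-n_v}\Big(\prod_k\varphi^k_v\Big)\Big(1+s_v\chi_v\prod_kh^k_v\Big), \tag{5}
$$

where the last factor is omitted if $v\notin D$. For $v\in\Delta_i\setminus E_i$, let $f^i_v$ be (5) without its last factor.

These functions are positive when $|s_v|<s_0=2^{-\kappa}$, where $\kappa$ is the number of obstructions. They also sum to one over $x_v$. Indeed, every $v\in D$ lies in $Y$ or has a child in $D$, so $\chi_v$ contains a main bit stored at $v$. Averaging over that bit removes the last factor. By (F2), each nonconstant $\varphi^k_v$ contains a layer-$k$ bit stored at $v$, and so averages to one.

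For any set $N\supseteq B_k$, expanding the products gives

$$
\prod_{v\in N}\varphi^k_v\prod_{v\in B_k}h^k_v
=\sum_{H\subseteq F_k\cap N}2^{-|H\setminus B_k|}\Big(\prod_{v\in B_k\setminus H}c^k_v\Big)\chi^k_H. \tag{6}
$$

**Proof of (a).** Let $\langle\cdot\rangle_i$ denote the uniform average over all bits stored outside $R_i$. Averages factorize over layers. Hence, up to a constant that does not depend on $s$,

$$
P_i\ \propto\sum_{L\subseteq D\setminus(\Delta_i\cup E_i)}s^L\,\langle\chi_L\rangle_i\prod_k\Big\langle\prod_{v\notin E_i}\varphi^k_v\prod_{v\in L}h^k_v\Big\rangle_i. \tag{7}
$$

The factor $\langle\chi_L\rangle_i$ vanishes if an $R_i$-hidden edge inside $D$ has exactly one end in $L$. It also vanishes if $L$ contains an unrecorded outcome. Every surviving $L$ is therefore a union of $R_i$-blocks of $D$ satisfying (S1) and (S2).

Suppose that one of these blocks, $B$, fails (S3). Then $k=(i,B)$ is an obstruction. Its factor in (7) is the average of (6) with $N=V\setminus E_i\supseteq F_k$. By (F1), for every nonempty proper subset $H$ of $F_k$, some $R_i$-hidden edge inside $F_k$ has exactly one end in $H$. Thus $\langle\chi^k_H\rangle_i=0$. Only $H=\emptyset$ and $H=F_k$ remain, and $\chi^k_H=1$ for both. By (4), their contributions add up to

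$$
\prod_{v\in B_k}c^k_v+2^{-|F_k\setminus B_k|}=0 .
$$

So every $L$ contributing to (7) is a disjoint union of blocks supplied by study $i$. This proves (a).

**Proof of (b).** Let $t_Y=\prod_{v\in Y}t_v$. Define $\ell_0(q)$ as the uniform average over $a$ of $\sum_yt_Y\,q(y\mid a)$. With $\langle\cdot\rangle$ the uniform average over all bits, (1) and (5) give

$$
\ell_0(q)=\sum_{L\subseteq D}s^L\,\langle t_Y\chi_L\rangle\prod_k\Big\langle\prod_{v\in D}\varphi^k_v\prod_{v\in L}h^k_v\Big\rangle .
$$

The factor $\langle t_Y\chi_L\rangle$ vanishes unless $Y\subseteq L$ and no edge inside $D$ has exactly one end in $L$. Every vertex of $D$ is connected to $Y$ inside $D$. Hence only $L=D$ survives, and $t_Y\chi_D=1$.

For each $k$, apply (6) with $N=D$. By (F3), the term $H=F_k$ is now absent. By (F1), all other nonempty $H$ average to zero. Therefore

$$
\ell_0(q)=s^D\prod_k\big(-2^{-|F_k\setminus B_k|}\big).
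$$

Dividing $\ell_0$ by the nonzero constant on the right proves (b). ∎

## C Proofs of the main results

### C.1 Proof of Theorem 1

Lemma 1 shows that statement 1 implies statement 2. Sums, products and quotients of positive entries are smooth, so statement 2 implies statement 3.

Assume statement 3, and let $\Phi$ be the smooth map for the state spaces of Lemma 2. Introduce one indeterminate $z_B$ for each supplied block. By Lemma 2(a), the data of $\mathcal M_s$ equal $\Pi((s^B)_B)$ for a polynomial map $\Pi$. The tables $\Pi(0)$ are the data of $\mathcal M_0$, so they are positive. Thus $\psi=\ell\circ\Phi\circ\Pi$ is smooth near $0$, and Lemma 2(b) gives

$$
s^D=\psi\big((s^B)_B\big).
$$

Let $p$ be the Taylor polynomial of $\psi$ at $0$ of degree $|D|$. Since each $s^B$ is $O(\|s\|)$,

$$
s^D-p\big((s^B)_B\big)=O(\|s\|^{|D|+1}).
$$

The left side is a polynomial in $s$, so it has no term of degree at most $|D|$. Hence the monomial $s^D$ occurs in $p((s^B)_B)$, which means that $s^D=s^{B_1}\cdots s^{B_m}$ for some supplied blocks. Each $s_v$ has exponent one in $s^D$, so these blocks partition $D$. ∎

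### C.2 Proof of Theorem 2

**Lemma 3.** *Grant Assumption 3. Let $J$ be a group, and let $B$ be an $R_J$-block of $D$ that is not available at $J$. There is a set $\Omega\subseteq B$ of odd size whose intersection with every block supplied by a study of $J$ has even size.*

*Proof.* We use induction on $|J|$. If $J=\{i\}$, let $\Omega$ consist of any one vertex of $B$. The blocks supplied by study $i$ are disjoint from $B$.

Otherwise, let $J_1,\dots,J_r$ be the subgroups of $J$. For each $j$, some $R_{J_j}$-block inside $B$ is not available at $J_j$. By induction, there is an odd set $\Omega_j\subseteq B$ meeting evenly all blocks supplied by studies of $J_j$.

We add sets modulo 2. For a set of edges $\Gamma$, let $\partial\Gamma$ be the sum of their pairs of endpoints; it has even size. Fix $o\in B$. Join $o$ to each vertex of $\Omega_j$ by a path of $R_J$-hidden edges inside $B$, and let $\Gamma_j$ be the sum of these paths. Since $|\Omega_j|$ is odd,

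$$
\Omega_j=\{o\}+\partial\Gamma_j .
$$

Split $\Gamma_j=\Gamma'_j+\Gamma''_j$, where $\Gamma'_j$ contains the edges whose tail is recorded by at least one study of $J_j$. Define

$$
\Omega=\{o\}+\sum_{j=1}^r\partial\Gamma'_j .
$$

This is an odd subset of $B$.

The tail $u$ of an edge of $\Gamma'_l$ is an inner vertex. Its pattern meets $J_l$ and does not contain $J$. By Assumption 3, $\pi(u)\subsetneq J$, and hence $\pi(u)\subseteq J_l$. So, for each $j$,

$$
\Omega+\Omega_j=\partial\Big(\Gamma''_j+\sum_{l\ne j}\Gamma'_l\Big),
$$

and no study of $J_j$ records the tail of any edge on the right. For $i\in J_j$, both ends of each such edge lie in the same $R_i$-block of $D$. Thus $\Omega$ and $\Omega_j$ meet each $R_i$-block with the same parity, which is even for supplied blocks. ∎

*Proof of Theorem 2.* By induction, every available block is partitioned by supplied blocks. If Procedure 2 accepts, there is therefore a tiling. A tiling implies identification by Lemma 1.

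Suppose that the procedure rejects. Apply Lemma 3 with $J=I$. Choose $s\in(0,s_0)^D$, and obtain $s'$ by changing the signs of the coordinates in $\Omega$. Then $(s')^B=s^B$ for every supplied block, whereas $(s')^D=-s^D\ne0$. By Lemma 2, the models $\mathcal M_s$ and $\mathcal M_{s'}$ have the same data and different effects. So $q$ is not identified.

There are at most $2|I|-1$ groups, each with at most $|V|$ blocks. Procedure 1 stops after at most $|V|$ rounds of graph searches. The total time is polynomial. ∎

## D Proof of Theorem 3

**Part 1.** Let $W,U$ be the two variables. Number the studies so that study 1 records $W$ but not $U$, study 2 records $U$ but not $W$, and study 3 records both. Take the graph $W\to U\to Y$, with all other vertices isolated. Let $A=\emptyset$ and $E_i=\emptyset$ for all $i$. Put

$$
\Delta_1=\{W\},\qquad\Delta_2=\{Y\},\qquad\Delta_3=\{W,Y\},
$$

and $\Delta_i=V$ for the other studies.

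Let $Q_1$ be the row vector $f_W$, and let $Q_2,Q_3$ be the matrices $f_U,f_Y$. The three studies reveal $Q_2Q_3$, $Q_1Q_2$ and $Q_2$, so (2) identifies $q$. The supplied blocks are $\{U,Y\}$, $\{W,U\}$ and $\{U\}$. All contain $U$ and none equals $D$, so there is no tiling. By Theorem 1, $q$ is not smoothly identified.

**Part 2.** By Theorem 1, the problem is to decide whether a tiling exists. Supplied blocks can be listed in polynomial time, so the problem is in NP.

We reduce from positive one-in-three satisfiability, which is NP-complete (Schaefer, 1978): given triples of Boolean variables, decide whether some assignment makes exactly one variable of each triple true.

Replace each variable $x$ by five variables $x_1,\dots,x_5$, colored $1,3,2,1,3$ respectively. For $j=1,\dots,4$, require exactly one of $x_j,x_{j+1}$ to be true. This forces $x_1=x_3=x_5$. Replace each triple $(x,x',x'')$ by $(x_1,x'_3,x''_5)$. We obtain an equivalent system of exactly-one constraints, in which the variables of each constraint have distinct colors.

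Create one vertex per Boolean variable and one outcome vertex per constraint. Draw an arrow from each variable to the constraints containing it. Take $A=\emptyset$, so that $D=V$. For $i=1,2,3$, study $i$ records everything except the variables of color $i$. It randomizes the constraint vertices having no parent of color $i$, and $\Delta_i=\emptyset$.

Call *star* a variable vertex together with its children. The $R_i$-blocks are the stars of color $i$, the singletons of the other variables, and the singletons of $E_i$. Since $D=V$, fact (F3) excludes obstructions. The supplied blocks are therefore all the stars and all the singletons of variable vertices.

A tiling thus amounts to a choice of stars covering each constraint exactly once. This is a satisfying assignment. ∎

## E Proofs of the corollaries

### E.1 Proof of Corollary 1

Each vertex of $\tilde D\setminus\tilde Y$ has a child in $D'$, which belongs to the same $Z$-block. It follows that $\tilde D$ is the set that Section 2.1 associates with $(\tilde A,\tilde Y)$. Also $\tilde A\subseteq A\cup Z$. Let $\tilde q=P(\tilde y\mid\mathrm{do}(\tilde a))$.

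Among the mechanisms of $D'$, the variables of $\tilde D\setminus Z$ occur only in those of $\tilde D$. The variables of $D'\setminus(\tilde D\cup Z)$ occur only in the others. Hence $P(y,z\mid\mathrm{do}(a))$ is $\tilde q$ times a positive factor free of $y$, and

$$
P(y\mid\mathrm{do}(a),z)=\frac{\tilde q}{\sum_y\tilde q}.
$$

A formula for $\tilde q$ therefore gives one for the conditional effect.

For necessity, take the family of Lemma 2 for $\tilde q$, and expand $\sum_y\tilde q$ in the monomials $s^L$. All bits stored in $\tilde D\setminus Z$ are averaged. A surviving $L$ must be a union of $Z$-blocks containing no vertex of $Y$, so $L=\emptyset$. The denominator thus does not depend on $s$.

Consequently $s^{\tilde D}$ is a fixed linear functional of the conditional effect. Lemma 2 holds for that effect, and the proofs of Appendix C apply unchanged. ∎

### E.2 Proof of Corollary 2

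Any two subsets of $\{1,2\}$ are nested or disjoint, so Theorem 2 applies. The stated condition is Procedure 2 with subgroups $\{1\}$ and $\{2\}$. ∎

### E.3 Proof of Corollary 3

We use two results of Lauritzen et al. (1990). First, d-separation implies conditional independence in every distribution that factorizes over the graph. Second, $C_0$ d-separates $S$ from $T$ if and only if it separates them in the moral graph of the smallest ancestral set containing $S$, $T$ and $C_0$. Two vertices are adjacent in that graph when they belong to a common family $\{v\}\cup\mathrm{pa}(v)$.

**Part 1.** Let $S$ be a fair coin choosing the population, and set $T=\tau(X_M)$. The distribution of $(S,X,T)$ factorizes over the augmented graph. By d-separation, $\mathbb E[T\mid X_{C_0}]$ is the same in both populations. In the trial, randomization and positivity identify it as the difference between the regressions of the two arms. Averaging over the target gives the formula.

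**Part 2.** Consider the two-study problem on the covariates and $T$, with outcome $T$ and no treatment. Take $R_1=R\cup\{T\}$, $R_2=O$, $\Delta_1=\Delta$ and $\Delta_2=E_1=E_2=\emptyset$. Then $D$ consists of $T$ and its ancestors. Let $C=R\cap O$, so that $C\cap D=C_0$, and let $B$ be the $C$-block of $D$ containing $T$.

Since d-separation fails, the moral graph on $D\cup\{S\}$ contains a path from $T$ to $S$ avoiding $C$. If the family of $v\in D$ contains a vertex of $B\setminus C$, then $v\in B$, and all members of that family outside $C\cup\{S\}$ lie in $B$. Following the path from $T$, we therefore reach a vertex of $B$ having $S$ as a parent. So $B$ meets $\Delta$.

Study 1 supplies no block meeting $\Delta$, and study 2 supplies no block containing $T$. Hence $B$ is not available, and Lemma 3 gives an odd set $\Omega$.

The set $D$ contains the parents of all its vertices, so every hull is contained in $D$. By (F3), there is no obstruction. In Lemma 2 we then have $s_0=1$, the state of $T$ is a single bit $t$, and its target mean is $s^D$. Define

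$$
Y(1)=\frac{1+t}{2},\qquad Y(0)=\frac{1-t}{2}.
$$

The CATE is $\mathbb E[t\mid X]$. It depends only on $X_M$ and is the same in both populations. The trial data are a function of $(X_R,t)$ and of an independent treatment assignment.

Take $s_v=\sigma\in(0,1)$ for all $v$, and let $s'$ have the opposite signs on $\Omega$. The two models give the same distributions to both data sets. Their target effects are $\sigma^{|D|}$ and $-\sigma^{|D|}$. Choosing $\sigma$ close to one completes the proof. ∎
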